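\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A direct convergence proof for diagonal\\ GO methods with local tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kvasov, Pizzuti, and Sergeyev gave a local condition under which a global
minimizer of a Lipschitz function is a limit point of their diagonal algorithm.
A short, self-contained proof of this theorem is presented. It rests on one chain
of inequalities: the diagonal of the cell containing the minimizer is at most a
constant times the diagonal of the cell being subdivided, and the latter tends to
zero. The same lines allow the factor $2$ in the condition to be replaced by any
constant greater than $\sqrt2$. An example shows that $\sqrt2$ itself is not
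enough.
\end{abstract}

\noindent{\small\bf Key Words}: Lipschitz optimization -- diagonal methods --
local tuning -- global convergence.

\section{Introduction}

The diagonal algorithms of Pint\'er \cite{P86,P96} address the global
optimization (GO) problem
\[
 f^*=\min_{x\in D}f(x),\qquad
 D=[a,b]=\{x\in\mathbb R^n: a\le x\le b\},\quad a\le b,\ a\ne b,
\]
where, for the Euclidean norm and an unknown constant $0<L<\infty$,
\[
 |f(x')-f(x'')|\le L\|x'-x''\|,\qquad x',x''\in D.
\]
Such an algorithm maintains a partition of $D$ into boxes, called {\it cells}.
Each cell receives a score, its {\it characteristic}, computed from the values of
$f$ at the two ends of its main diagonal. A cell with the highest score is
subdivided next.

Kvasov, Pizzuti, and Sergeyev \cite{KPS} combined this scheme with the local
tuning of \cite{S95}, which gives each cell its own estimate of the Lipschitz
constant. Their method, called NDAL, chooses a point on the main diagonal of the
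selected cell and cuts through it in one of two ways:
\begin{description}
\item -- Bisection: by one hyperplane orthogonal to a longest edge;
\item -- Partition $2^n$: by $n$ hyperplanes, one orthogonal to each axis.
\end{description}
Their main result \cite[Theorem~2]{KPS} says that a global minimizer $x^*$ is a
limit point of the method whenever the estimate on the cell containing $x^*$ is
eventually large enough. It is argued by contradiction, through the limit of the
characteristics at another limit point. The accompanying description of limit
points is taken from the general theory of ``divide the best'' algorithms
\cite{S98}, to which the later paper \cite{SK15} also refers for convergence of a
related method. The monograph \cite{SK17} is devoted to the diagonal approach.

This note proves the theorem directly, using no external result. Two ingredients
are borrowed, and both are proved below. The first is to compare the selected
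cell with the cell containing an optimum and to count cells by depth. This is
familiar from branch and bound and from Munos's analysis of optimistic
optimization \cite{M11}. The second is the inequality
$\|x-a\|+\|b-x\|\le\sqrt2\,\|b-a\|$ for $x\in[a,b]$, due to Molinaro, Pizzuti,
and Sergeyev \cite{MPS}. Sergeyev and Kvasov \cite[Theorem~2.1]{SK06} used it to
show that an estimate of at least $\sqrt2L$ gives a valid lower bound for $f$ on
a cell.

The simplification comes from a term that both \cite{KPS} and \cite{SK06}
discard. The lower bound holds with a margin proportional to the diagonal of the
cell. If this margin is kept, the selection rule bounds the {\it size} of the
cell containing $x^*$, and the theorem follows at once.

\section{The algorithm with local tuning and its convergence}

Here is the NDAL of \cite{KPS}, with the stopping rule switched off
($\varepsilon=0$), as it is in the convergence theorem. For a cell
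$D_i=[a_i,b_i]$ write
\[
 d_i=\|b_i-a_i\|,\qquad s_i=|f(b_i)-f(a_i)|/d_i .
\]
The parameters are $r>1$, $C>0$, and $\xi>0$. At stage $l=1$ the only cell is
$D_1=D$, the function has been evaluated at $a$ and $b$, and $\lambda_1=s_1$.
Stage $l+1$ is obtained from stage $l$ as follows.

\begin{description}
\item {\bf Step 1}. With $\mu=\max_i\lambda_i$ and $d^{\max}=\max_i d_i$ taken
over the current cells, compute
\[
 K_i=\Bigl(r+\frac Cl\Bigr)
 \max\Bigl\{\lambda_i,\ \mu\frac{d_i}{d^{\max}},\ \xi\Bigr\},\qquad
 R_i=\frac{K_id_i-f(a_i)-f(b_i)}2 .
\]
\item {\bf Step 2}. Select any cell $D_t$, $t=t(l)$, with $R_t=\max_iR_i$.
\item {\bf Step 3}. Cut $D_t$, by Bisection or by Partition $2^n$, through the
point $a_t+\theta(b_t-a_t)$, where
\[
 \theta=\frac12-\frac{f(b_t)-f(a_t)}{2\hat Kd_t},\qquad
 \hat K=\Bigl(4+\frac Cl\Bigr)\max\{\mu,\xi\}.
\]
The resulting cells, the {\it children} of $D_t$, replace it.
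\item {\bf Step 4}. Evaluate $f$ at the new ends of the main diagonals of the
children. For each child, let $\lambda_i$ be the largest of the slopes $s$ of
$D_t$ and of all its children.
\end{description}

The points at which $f$ is evaluated form the sequence of {\it trial points}
$\{y^k\}$. Let $Y'$ be its set of limit points and $X^*$ the set of global
minimizers. Two properties of the method can be read off from its steps.

\begin{lemma}\label{lem}
Put $M=(r+C)\max\{L,\xi\}$. Then $\xi\le K_i\le M$ for all cells at all stages,
and the diagonal $d_t$ of the selected cell tends to $0$ as $l\to\infty$.
\end{lemma}
{\bf Proof.} By Step~4, $s_i\le\lambda_i\le\mu\le L$. This gives the bounds on
$K_i$. It also gives $\hat K\ge4s_t$, so $3/8\le\theta\le5/8$. Under either
strategy a longest edge of $D_t$, of length $e\ge d_t/\sqrt n$, is cut in the
ratio $\theta:(1-\theta)$, and no edge grows. Each child $D_i$ therefore has
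\[
 0<d_i^2\le d_t^2-e^2+\Bigl(\frac{5e}8\Bigr)^2
 \le\Bigl(1-\frac1{2n}\Bigr)d_t^2 .
\]
So for any $\delta>0$, cells with diagonal at least $\delta$ occur in only
finitely many generations. Each generation is finite, and no cell is selected
twice. Hence $d_t\ge\delta$ at only finitely many stages. $\Box$

\medskip
The first theorem is \cite[Theorem~1]{KPS}, whose proof is referred there to
\cite{S98}. It is needed only for the corollaries.

\begin{theorem}\label{t1}
Every $y'\in Y'$ satisfies $f(y')=\inf_kf(y^k)$.
\end{theorem}
{\bf Proof.} Fix a trial point $y$. A subdivision passes both $a_t$ and $b_t$ on
to children, so at every later stage $y\in\{a_i,b_i\}$ for some cell $D_i$. Since
$K_i\ge s_i$, we have $R_t\ge R_i\ge-f(y)$. Thus, for all $x\in D_t$,
\[
 f(x)\le\frac{f(a_t)+f(b_t)}2+Ld_t\le-R_t+2Md_t\le f(y)+2Md_t .
\]
New trial points lie in $D_t$ and $d_t\to0$, so $\limsup_kf(y^k)\le f(y)$. As $y$
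was arbitrary, $f(y^k)\to\inf_kf(y^k)$, and the claim follows by continuity.
$\Box$

\medskip
We come to the main theorem. The statement in \cite{KPS} is the case in which
$c=2$ and the condition holds for all sufficiently large $l$.

\begin{theorem}\label{t2}
Fix $x^*\in X^*$ and $c>\sqrt2$. Suppose that at infinitely many stages $l$ some
cell $D_j$, $j=j(l)$, contains $x^*$ and satisfies
\begin{equation}\label{cond}
 K_j\ge cH_j,\qquad
 H_j=\max\Bigl\{\frac{f(a_j)-f^*}{\|x^*-a_j\|},\
                \frac{f(b_j)-f^*}{\|b_j-x^*\|}\Bigr\},
\end{equation}
where $0/0$ is read as $0$. Then $x^*\in Y'$.
\end{theorem}
{\bf Proof.} Adding a constant to $f$ changes neither the run nor (\ref{cond}),
so assume $f^*=0$. Then $f\ge0$. Consider a stage at which (\ref{cond}) holds.
The vectors $u=x^*-a_j$ and $v=b_j-x^*$ have nonnegative coordinates, so
$\|u\|^2+\|v\|^2\le\|u+v\|^2=d_j^2$. Consequently
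\[
 f(a_j)+f(b_j)\le H_j(\|u\|+\|v\|)\le\sqrt2\,H_jd_j\le\frac{\sqrt2}{c}K_jd_j .
\]
Together with $K_j\ge\xi$, the selection rule, $f\ge0$, and $K_t\le M$, this
gives
\begin{equation}\label{chain}
 \Bigl(1-\frac{\sqrt2}{c}\Bigr)\xi\,d_j\ \le\ 2R_j\ \le\ 2R_t\ \le\ Md_t .
\end{equation}
Since $d_t\to0$, also $d_j\to0$ along these stages. The two distinct trial points
$a_j,b_j$ lie within $d_j$ of $x^*$. Hence every neighborhood of $x^*$ contains a
trial point other than $x^*$, and $x^*\in Y'$. $\Box$

\medskip
Both corollaries of \cite{KPS} carry over to the weaker condition.

\begin{corollary}\label{c1}
If some global minimizer satisfies the hypothesis of Theorem~\ref{t2}, then
$Y'\subseteq X^*$.
\end{corollary}
{\bf Proof.} By Theorem~\ref{t1}, $f$ is constant on $Y'$. By Theorem~\ref{t2},
this constant is $f^*$. $\Box$

\begin{corollary}\label{c2}
If every global minimizer satisfies that hypothesis, then $Y'=X^*$.
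\end{corollary}
{\bf Proof.} Theorem~\ref{t2} gives $X^*\subseteq Y'$, and Corollary~\ref{c1}
gives the reverse inclusion. $\Box$

\section{Comparison with the original argument}

This section records what the direct proof removes, and then shows that its
constant cannot be lowered.

The argument in \cite{KPS} has four parts:
\begin{description}
\item -- take another limit point $y'$ and assert that $R_i\to-f(y')$ for cells
containing it;
\item -- assume that $x^*\notin Y'$, so that its cell is eventually left alone;
\item -- derive $R_j\ge-f^*$ from (\ref{cond});
\item -- compare the two characteristics to reach a contradiction.
\end{description}
The first part already depends on the shrinking of cells, which is left implicit
there and is proved here in Lemma~\ref{lem}. Beyond that lemma, the chain
(\ref{chain}) replaces all four parts. It needs no second limit point, no limit
of characteristics, no argument by contradiction, and no appeal to
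Theorem~\ref{t1}.

The chain also covers a case in which the fourth part needs a further argument.
If $y'$ is itself a global minimizer, as in Corollary~\ref{c2}, the relations
$R_i\to-f^*$ and $R_j\ge-f^*$ are compatible with $R_i>R_j$ at every stage. The
following example shows that even $R_j>-f^*$ does not force $D_j$ to be selected.

Use Partition $2^n$ with $r=\sqrt2$ and $C=\xi=1$, and let
\[
 D=[0,2]^2,\quad x^*=(0,2),\quad Z=[1,2]\times[0,1],\quad
 f(x)=\operatorname{dist}\bigl(x,Z\cup\{x^*\}\bigr).
\]
Here $L=1$ and $f^*=0$, and every cell has $K_i=\sqrt2+1/l$. Since
$f(0,0)=f(2,2)=1$, the first subdivision produces four unit squares. One is $Z$,
and the one containing $x^*$ is $D_j=[0,1]\times[1,2]$. We have
$f(a_j)=f(b_j)=1$ and $H_j=1$. Therefore, as long as $D_j$ remains a cell,
\begin{equation}\label{ex}
 K_j>\sqrt2\,H_j,\qquad 2R_j=\sqrt2/l>0 .
\end{equation}
At stage $l\ge2$ the lower side of $Z$ has been cut into at most $l-1$ pieces, so
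some cell $D_i\subseteq Z$ has $d_i>1/l$. As $f$ vanishes on $Z$,
\[
 2R_i=K_id_i>\sqrt2/l=2R_j .
\]
Thus $D_j$ is never selected, and (\ref{ex}) holds for all $l\ge2$. All trial
points lie in the other three squares, at distance at least $1$ from $x^*$, so
$x^*\notin Y'$. Hence Theorem~\ref{t2} fails for $c=\sqrt2$, exactly where the
left side of (\ref{chain}) vanishes.

\end{document}
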